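# Solving Convex Programs with the Optimal Number of Queries for Every Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Vempala find a point in a convex set with a number of separation queries that is optimal in the worst case. We give a deterministic polynomial-time algorithm that is optimal body by body. On every convex body in a Euclidean ball, its number of queries is at most a constant times that of the best randomized algorithm that knows the body up to a translation by a vector in that ball. The same holds for bodies in a cube, with translations in the doubled cube. For symmetric shapes, we extend the query bound (but not the time bound) to all norm balls, with the range of translations enlarged by a martingale constant of the norm.

## 1 Introduction

In the feasibility problem, a convex set $K\subseteq\mathbb R^n$ is given by a separation oracle, and we must find a point in it. Suppose that $K$ lies in a cube of width $R$ and contains one of width $r$, and let $L=\log(R/r)$. The main theorem of Bertsimas and Vempala [2004] is that $O(nL)$ queries suffice, with high probability and in polynomial time. This is optimal in the worst case [Nemirovski and Yudin 1983]. Later work reduced the time per query [Lee et al. 2015, Jiang et al. 2020]. For balls in place of cubes, Obozov and Gasnikov [2026] attain the worst-case optimum $\Theta(n\log(1+R^2/(nr^2)))$ in all dimensions, deterministically and with $O(n^2)$ work per iteration.

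Worst-case optimality says only that *some* body with the given $n,R,r$ is hard. The geometric lower bounds of Freund and Vera [2009] likewise concern particular families. Other bodies can be much easier. Gladin [2026] exploits one such case, in which the normals lie close to a subspace of low dimension.

We show that a single algorithm is optimal for all bodies at once. Let $Q(K,W)$ be the expected number of queries needed by the best randomized algorithm that is given $K$ in advance and must find a point in $K+v$, for an unknown $v\in W$ and a worst-case oracle. Our algorithm knows an outer body $P$, but not the shape of $K$. It retains the $O(nL)$ bound and has the following guarantees.

- If $P$ is a Euclidean ball, it makes $O(Q(K,P))$ queries on every convex body $K\subseteq P$. We also determine $Q(K,P)$ up to a constant factor (Theorem 10).
- If $P$ is a cube, it makes $O(Q(K,2P))$ queries on every convex body $K\subseteq P$ (Theorem 11).
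- In both cases, if $K$ contains a symmetric convex set $S$ centered in $P$, it makes $O(Q(S,CP))$ queries, even if $K\not\subseteq P$ (Theorem 13).

All constants here are absolute. For bodies inside a cube, the inscribed ellipsoid method [Tarasov et al. 1988] already achieves our upper bound, and the new part is the lower bound for every body. The main difficulty in the lower bounds is asymmetry: an algorithm that knows a one-sided constraint can simply move away from it.

In Section 6 we treat an arbitrary symmetric outer body. The closest work there is by Bullins et al. [2026]. They bound the complexity of Lipschitz convex minimization for a known pair of norms by sequential fat-shattering dimensions, and their bounds are tight up to logarithms for $\ell_p/\ell_q$ pairs. For $\ell_p$ balls with $1<p<\infty$, we lose only a constant factor and a dilation depending on $p$, for an arbitrary and unknown symmetric shape.

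## 2 The algorithm

To treat balls and cubes together, split the coordinates into $m$ blocks $x^{(1)},\dots,x^{(m)}$ and let
$$P=\{x:\ |x^{(j)}|\le 1\text{ for all } j\},$$
where $|\cdot|$ is the Euclidean norm. The ball has $m=1$ and the cube has $m=n$. For $\lambda\in\mathbb R^m_{>0}$, let $\Lambda$ be the diagonal matrix with entries $\lambda_j$ on block $j$.

Given inequalities $a_i^Ty\le b_i$, $i\le t$, a point $x$ satisfying them strictly, and weights $w\in\mathbb R^t_{\geq 0}$, define
$$s_i(x)=b_i-a_i^Tx,\qquad u_i(x)=a_i/s_i(x),\qquad H_w=\Lambda+\sum_i w_iu_iu_i^T,$$
$$\psi_w(x,\lambda)=\log\det(\Lambda^{-1}H_w)-\sum_iw_i,\qquad \psi=\max_{w\ge0}\psi_w .$$
Our potential is
$$F_t=\rho+\psi,\qquad\text{where}\qquad \rho(x,\lambda)=\sum_j\lambda_j\,(3+|x^{(j)}|^2).$$
Its domain $D_t$ consists of the pairs with $x\in P$, all $s_i(x)>0$ and all $\lambda_j\ge 1/m$. Let $\Phi_t=\inf_{D_t}F_t$.

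> **Algorithm.**
> Input: A separation oracle for $K$ and a number $L\ge0$.
> Output: A point in $K$, or a guarantee that $K$ contains no ball of radius $e^{-L}$ centered in $P$.
>
> 1. Start with $t=0$ and no inequalities.
> 2. Find $(x,\lambda)\in D_t$ with $F_t(x,\lambda)\le\Phi_t+1/80$.
> 3. Query $x$. If $x\in K$, output it and stop. Otherwise add the inequality $a^Ty\le a^Tx$ given by the oracle and increase $t$.
> 4. Repeat steps 2 and 3. If $D_t$ becomes empty, or $80(m+2nL)+21$ queries fail, report that no such ball exists.

The potential has several precursors. The determinant is the volumetric barrier of Vaidya [1996]. It was regularized in [Lee et al. 2015] and [Obozov and Gasnikov 2026], and barriers with optimized weights appear in [Lee and Sidford 2019]. Here the regularizer $\Lambda$ is itself a variable of the minimization, somewhat like the coordinate scales of AdaGrad [Duchi et al. 2011].

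Table 1 compares the guarantees when $P$ is the unit ball and $K\subseteq P$ has inradius $r$ and largest inscribed ellipsoid $E_K$. The example is an ellipsoid with one semi-axis $1/n$ and all others $1/2$.

| Algorithm | Guarantee | Value on the example |
|---|---|---|
| Perceptron | $1/r^2$ | $n^2$ |
| Inscribed ellipsoid | $1+\log(\operatorname{vol}P/\operatorname{vol}E_K)$ | $n$ |
| Bertsimas and Vempala | $1+\log(\operatorname{vol}P/\operatorname{vol}K)$ | $n$ |
| Obozov and Gasnikov | $n\log(1+1/(nr^2))$ | $n\log n$ |
| This paper | $Q(K,P)$ | $\log n$ |

Table 1: Numbers of queries, up to constant factors. Our time per query is polynomial, but we do not match the $O(n^2)$ of the fastest methods.

The loss of centroid methods is not an artifact of their analysis. Let $K$ be a ball of radius $1/4$ centered at distance $3/4$ from the origin. Our algorithm makes $O(1)$ queries. Now consider a method that starts from $P$, and suppose every halfspace through each of its queries holds at least a third of the current region. Then every halfspace through the $t$-th query holds at least $3^{-t}$ of $P$. A cap at distance $1/2$ holds at most $e^{-n/8}$ of $P$, so the method needs $\Omega(n)$ queries.

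## 3 Preliminaries

Logarithms are natural, and $c,C$ denote positive absolute constants. In the query bounds, $K$ and $S$ are closed convex sets with nonempty interior. A *convex body* is also bounded, and *symmetric* means $S=-S$.

At a point $x\notin K$, the oracle returns some $a\ne0$ with $a^Ty\le a^Tx$ for all $y\in K$. It may choose any such vector, and its choice may depend on earlier queries.

**Definition 1** *$Q(K,W)$ is the infimum, over randomized algorithms, of the supremum, over $v\in W$ and oracles for $K+v$, of the expected number of queries up to and including the first one in $K+v$. The algorithm may depend on $K$ and $W$, query anywhere, and use unlimited computation.*

Thus $Q\ge1$. The value is unchanged if we translate $K$, or apply an invertible linear map to both $K$ and $W$. By averaging, a lower bound may use a random $v$ and a randomized oracle.

**Definition 2** *For $z$ in the interior of $K$, let*
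$$\kappa(K,z)=\inf\Big\{\sum_j\lambda_j+\log\det(\Lambda^{-1}H):\ H\succeq\Lambda,\ \ z+\{y:y^THy\le1\}\subseteq K\Big\},$$
*where $\lambda$ and $H$ vary. Let $\kappa(K)=\inf_z\kappa(K,z)$.*

When $P$ is the ball, this reads
$$\kappa(K)=\inf\Big\{k+\sum_{i=1}^n\max\Big(0,\ \log\frac1{kr_i^2}\Big)\Big\},$$
over $k>0$ and ellipsoids in $K$ with semi-axes $r_1,\dots,r_n$.

We use two known theorems. The first is the affine-invariant form of Theorem 3 of Bertsimas and Vempala. They use it for their upper bound, and we use it for lower bounds.

**Theorem 1** [Bertsimas and Vempala 2004] *If $v$ is uniform in a convex body and $a^Tv$ has mean $\mu$ and standard deviation $\sigma$, then $\Pr(a^Tv\le\mu-\tau\sigma)\ge1/e-\tau$ for all $\tau\ge0$.*

**Definition 3** *A* balanced system of weight $k$ *for $K$ is a finite family of unit vectors $a_i$ and weights $w_i>0$ such that $a_i^Ty\le1$ on $K$ and*
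$$\sum w_i=k,\qquad \sum w_ia_i=0,\qquad \sum w_ia_ia_i^T\preceq I.$$

**Theorem 2** [John 1948] *If the unit ball is the ellipsoid of largest volume in a convex body $K$, then $K$ has a balanced system of weight $n$ with $\sum w_ia_ia_i^T=I$.*

We also use the fact that a $q$-dimensional body with covariance matrix $\Sigma$ has volume at most $(2\pi e)^{q/2}\det\Sigma^{1/2}$, since Gaussians maximize entropy.

## 4 Analysis

We show that every cut raises $\Phi_t$ by a constant, while $\Phi_t$ stays bounded in terms of $\kappa$.

### 4.1 Properties of the potential

**Lemma 3** *The maximum defining $\psi(x,\lambda)$ is attained, and all maximizers give the same matrix $H=H_w$. Each maximizer satisfies $w_i\le1$ and $u_i^TH^{-1}u_i\le1$, with equality in the latter when $w_i>0$.*

**Proof** The function $\psi_w$ is concave in $w$ and tends to $-\infty$ as $|w|\to\infty$. Strict concavity of $\log\det$ makes $H$ unique. The conditions on $u_i$ are the optimality conditions, since $\partial\psi_w/\partial w_i=u_i^TH^{-1}u_i-1$. Finally, $w_iu_iu_i^T\preceq H$ gives $w_i=w_iu_i^TH^{-1}u_i\le1$. ∎

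**Lemma 4** *The functions $\rho$ and $\psi_w$ are convex in $(x,\log\lambda)$ on $D_t$. Further, let $(x^\pm,\lambda^\pm)\in D_t$, write $x^\pm=\bar x\pm d$ and $\bar\lambda_j=(\lambda_j^+\lambda_j^-)^{1/2}$, and let $w$ be optimal at $(\bar x,\bar\lambda)$. Then $f=\rho+\psi_w$ satisfies*
$$f(x^+,\lambda^+)+f(x^-,\lambda^-)-2f(\bar x,\bar\lambda)\ge2\gamma+\eta,$$
*where $\gamma=\sum_iw_i(u_i(\bar x)^Td)^2$ and $\eta=\frac12\sum_j(\lambda_j^++\lambda_j^-)|d^{(j)}|^2$.*

**Proof** By the Cauchy–Binet formula, $\det(\Lambda+\sum w_ie^{h_i}a_ia_i^T)$ is a polynomial in the $\lambda_j$ and $e^{h_i}$ with nonnegative coefficients. Its logarithm is therefore convex in $(\log\lambda,h)$ and nondecreasing in $h$. Substituting the convex functions $h_i=-2\log s_i(x)$ shows that $\psi_w$ is convex.

At the midpoint, the derivative in $h_i$ is $w_i$, by Lemma 3. Apply the gradient inequality towards both ends and add. The terms in $\log\lambda$ cancel, so the second difference of $\psi_w$ is at least
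$$-2\sum_iw_i\log\big(1-(u_i(\bar x)^Td)^2\big)\ge2\gamma .$$

For $\rho$, consider one block and write $\lambda^\pm=\bar\lambda e^{\pm\theta}$. The second difference is
$$\bar\lambda\,\big[\,2(\cosh\theta-1)(3+|\bar x|^2)+2|d|^2\cosh\theta+4\bar x^Td\sinh\theta\,\big].$$
Since $\sinh^2\theta/\cosh\theta\le2(\cosh\theta-1)$, we have
$$4|\bar x^Td\sinh\theta|\le|d|^2\cosh\theta+8(\cosh\theta-1)|\bar x|^2 .$$
As $|\bar x|\le1$, the second difference is at least $\bar\lambda|d|^2\cosh\theta=\frac12(\lambda^++\lambda^-)|d|^2$. Summing over the blocks gives $\eta$, and also shows that $\rho$ is convex. ∎

### 4.2 Number of iterations

**Lemma 5** *Each failed query gives $\Phi_{t+1}\ge\Phi_t+1/20$.*

**Proof** Let $(x^-,\lambda^-)$ be the pair chosen in step 2, and let $(x^+,\lambda^+)$ be any pair in $D_{t+1}$. Apply Lemma 4 to the first $t$ inequalities. Since $f\le F_t$, with equality at the midpoint,
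$$f(x^+,\lambda^+)\ge\Phi_t-\tfrac1{80}+2\gamma+\eta .$$
If $2\gamma+\eta\ge1/16$, give the new inequality weight zero, and we are done.

Otherwise $d^TH_w(\bar x,\bar\lambda)d\le\eta+\gamma<1/16$. Lemma 3 then gives $|u_i(\bar x)^Td|\le1/4$, so $s_i(x^+)\ge\frac34s_i(\bar x)$. Hence $H^+=H_w(x^+,\lambda^+)$ satisfies
$$d^TH^+d\le2\eta+\tfrac{16}9\gamma<\tfrac18 .$$
The new cut passes through $x^-$, so $u=u_{t+1}(x^+)$ has $u^Td=-1/2$. By Cauchy–Schwarz, $u^T(H^+)^{-1}u\ge2$. Giving the new inequality weight one therefore adds at least $\log3-1>1/16$. ∎

**Theorem 6** *For every $z\in P$ in the interior of $K$, the algorithm makes at most $80\,\kappa(K,z)+21$ queries. If $K$ contains a ball of radius $e^{-L}$ centered in $P$, it finds a point in $K$.*

**Proof** Let $(\lambda,H)$ be as in Definition 2. The ellipsoid satisfies all the cuts, so $u_i(z)^TH^{-1}u_i(z)\le1$. By concavity of $\log\det$, at $(z,\lambda)$ we have
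$$\log\det H_w\le\log\det H+\operatorname{tr}(H^{-1}H_w)-n\le\log\det H+\sum w_i .$$
Thus $\psi(z,\lambda)\le\log\det(\Lambda^{-1}H)$. Adding $1/m$ to each $\lambda_j$ puts the pair in $D_t$ and does not increase $\psi$. Since $\Phi_0=3$, after $t$ failed queries
$$3+t/20\le\Phi_t\le4\kappa(K,z)+4.\tag{1}$$
This proves the first claim. For the second, take $\Lambda=I$ and $H=e^{2L}I$, which gives $\kappa(K,z)\le m+2nL$. ∎

### 4.3 Time per iteration

**Theorem 7** *The algorithm can be implemented with $\operatorname{poly}(n,L)$ arithmetic operations.*

**Proof** Let $U=4(m+2nL)+4$, and normalize $|a_i|=1$. Note that $t=O(U)$. Putting weight one on a single inequality shows that
$$\psi\ge\log(1+u_i^T\Lambda^{-1}u_i)-1.\tag{2}$$
Hence any pair with $F_t\le U+2$ has all $\lambda_j\le U$ and all $s_i\ge e^{-U}$.

In the variables $(x,\log\lambda)$, consider the explicit convex set given by $x\in P$, $s_i\ge e^{-U}/2$ and $1/m\le\lambda_j\le U$. If $\Phi_t\le U+1$, this set contains a minimizer of $F_t$ and a ball of radius $e^{-O(U)}$. On it, the functions $\rho+\psi_w$ with $w\in[0,1]^t$ are Lipschitz in all variables, including $w$, with constant $e^{O(n+U)}$.

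Maximizing the concave function $\psi_w$ over $[0,1]^t$ to accuracy $\epsilon$ gives $F_t$ to accuracy $\epsilon$. The gradient of $\rho+\psi_w$ is then an $\epsilon$-subgradient of $F_t$. So the ellipsoid method [Grötschel et al. 1988], used for both the inner and the outer problem, carries out step 2 in polynomial time whenever $\Phi_t\le U+1$.

If it returns a pair whose estimated value is at most $U+1/2$, then $\Phi_t\le U+1$ and step 2 has been done correctly. Otherwise $\Phi_t>U$, and by (1) we may stop and report that no ball exists. ∎

## 5 Lower bounds and optimality

### 5.1 Two hard oracles

The first oracle hides $v$ in a set of large volume. It tests $v$ repeatedly until it finds a violated inequality, as in the string-guessing lower bounds of [Braun et al. 2017]. Balance ensures that the algorithm cannot avoid all the inequalities at once.

**Lemma 8** *Let $K$ have a balanced system of weight $k$. Let $E$ be a subspace of dimension $q\geq1$ on which $\sum w_i(a_i^Ty)^2\ge|y|^2/2$, and let $W$ be a convex body in $E$. Then*
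$$Q(K,W)\ge\tfrac16\,(\log\operatorname{vol}_qW-40k).$$

**Proof** Let $V\subseteq W$ be convex with $\log\operatorname{vol}_qV>40k$, and let $x$ be any point. We claim that for some $i$, a halfspace cuts off exactly a quarter of $V$, on which $a_i^T(x-v)>1$.

Let $\mu$ and $\Sigma$ be the centroid and covariance of $V$, and put $\sigma_i=|\Sigma^{1/2}a_i|$. The entropy bound and the inequality $\log y\le y/e$ give $\log\operatorname{vol}_qV\le2\operatorname{tr}\Sigma^{1/2}$. Therefore
$$\sum w_i\sigma_i\ge\sum w_ia_i^T\Sigma^{1/2}a_i\ge\tfrac12\operatorname{tr}\Sigma^{1/2}>10k .$$
By balance, $\sum w_i\,[a_i^T(x-\mu)-1+\sigma_i/10]>0$. So some $i$ has $a_i^T\mu-\sigma_i/10<a_i^Tx-1$. The claim now follows from Theorem 1, as $1/e-1/10>1/4$. (If $\sigma_i=0$, any quarter cut off by a halfspace will do.)

Choose $v$ uniformly in $W$. The oracle maintains a convex set $V$, initially $W$, in which $v$ is uniform given the past. On a query $x$, it tests whether $v$ lies in the quarter given by the claim, and replaces $V$ by the part containing $v$. If the test succeeds, it returns $a_i$, which is valid for $K+v$. If not, it tests again with the same query.

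A test divides the volume by at most 4, so the oracle can make
$$J=\lceil(\log\operatorname{vol}_qW-40k)/\log4\rceil$$
tests. Afterwards it gives any valid answers. No query is accepted before these tests are used up. Each test succeeds with probability $1/4$, and each success rejects a different query. The expected number of queries is thus at least $J/4$. ∎

This lemma does not help when $\sum w_ia_ia_i^T$ has only small eigenvalues. In that case we hide which inequalities matter.

**Lemma 9** *If $K$ has a balanced system of weight $k$, then $Q(K,\{v:|v|^2\le k\})\ge ck$.*

**Proof** Let $\alpha$ be the random vector equal to $a_i$ with probability $w_i/k$. Then $\mathsf E\alpha=0$ and $\mathsf E(\alpha^Ty)^2\le|y|^2/k$. Put $b=2^{21}$ and $N=\lfloor k/(10b^2)\rfloor$. Since $Q\ge1$, we may assume $N\ge2$. Take independent copies $\alpha_1,\dots,\alpha_N$ and set
$$v=-b\sum_s\alpha_s .$$
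As $\mathsf E|v|^2=b^2N$, the event $\mathcal G=\{|v|^2\le k\}$ has probability at least $0.9$. On $\mathcal G$, we have $\mathsf E_\alpha|\alpha^Tv|\le1$.

Call $x$ *large* if $\mathsf E(\alpha^Tx)_+\ge200$. The oracle makes $N$ trials. In trial $s$, with pending query $x$, it picks a vector $a$ as follows. If $x$ is large, it draws $a=a_i$ afresh, with probability proportional to $w_i(a_i^Tx)_+$. Otherwise it takes $a=\alpha_s$. The trial succeeds if $a^T(x-v)>1$, and then $a$ is returned. After a failure, $x$ remains pending. After the last trial the oracle gives any valid answers.

A trial can fail in only three ways.

*(i) The query is large.* Failure requires $(a^Tx)_+\le1+|a^Tv|$. Given the past and $\alpha_1,\dots,\alpha_N$, on $\mathcal G$ this has probability at most $(1+\mathsf E_\alpha|\alpha^Tv|)/200\le1/100$. By Markov's inequality, the probability that $\mathcal G$ holds and more than $N/4$ trials fail this way is at most $0.04$.

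*(ii) $\alpha_s^Tv>-b/2$.* We have $\alpha_s^Tv=-b-b\sum_{l\ne s}\alpha_s^T\alpha_l$, and the sum has second moment at most $N/k$. So this event has probability at most $4N/k\le1/100$. It occurs for more than $N/4$ indices with probability at most $0.04$.

*(iii) The query is not large and $\alpha_s^Tx\le1-b/2$.* For a fixed $x$ that is not large, balance gives $\mathsf E(\alpha^Tx)_-<200$. So the event has probability at most $200/(b/2-1)\le2^{-12}$. The actual query depends on $\alpha_s$ through the outcomes of earlier trials, and we handle this by a union bound.

Fix one of the $2^N$ patterns of outcomes, and run the interaction with the outcomes dictated by that pattern. (Extend the algorithm arbitrarily to invalid histories.) The query pending in trial $s$ now depends only on $\alpha_1,\dots,\alpha_{s-1}$ and on independent coins. Hence (iii) holds throughout a fixed set of at least $N/4$ trials with probability at most $2^{-3N}$. The real run is the dictated run for its own pattern. So (iii) occurs in more than $N/4$ of its trials with probability at most $2^N2^N2^{-3N}\le1/4$.

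With probability at least $1/2$, then, $\mathcal G$ holds and at least $N/4$ trials succeed. Conditioned on $\mathcal G$, the expected number of queries is at least $N/8$. ∎

### 5.2 The ball and the cube

**Theorem 10** *Let $P$ be the Euclidean unit ball. For every convex body $K$,*
$$c\,(1+\kappa(K))\le Q(K,P)\le80\,\kappa(K)+21 .$$
*If $K\subseteq P$, the algorithm makes at most $C\,Q(K,P)$ queries.*

**Proof** For the upper bound on $Q$, translate $K$ so that a nearly optimal center is the origin, and apply Theorem 6 to $K+v$ with $z=v$. The last statement follows from Theorem 6 and the lower bound, which we now prove.

Choose a polytope $K'\supseteq K$ contained in a homothetic copy of $K$ of ratio $1+1/n$. Shrinking ellipsoids by this ratio shows that $\kappa(K)\le\kappa(K')+2$. Define $\psi$ from the facets of $K'$, and minimize $\lambda+\psi(z,\lambda)$ over $\lambda>0$ and $z$ in the interior of $K'$. By (2) and $\psi\ge0$, this function tends to infinity as $\lambda\to0$, as $\lambda\to\infty$, or as $z$ approaches the boundary. So it has a minimizer $(z,\lambda)$.

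By Danskin's theorem, zero is a convex combination of the gradients of $\lambda+\psi_w$ at this point, over maximizing $w$. By Lemma 3, these gradients have components
$$2\sum w_iu_i\qquad\text{and}\qquad 1+\operatorname{tr}H^{-1}-n/\lambda,$$
with the same $H$ for all maximizers. The maximizers form a convex set, so a single one makes both components vanish. For it,
$$\sum w_iu_i=0,\qquad k:=\sum w_i=\operatorname{tr}\big(H^{-1}(H-\lambda I)\big)=\lambda .$$
Let $h_l\ge k$ be the eigenvalues of $H$, and put $\Delta=\sum_l\log(h_l/k)$. By Lemma 3, the ellipsoid with center $z$ and matrix $H$ lies in $K'$. Hence
$$\kappa(K)\le k+\Delta+2.$$

Translate $K$ so that $z=0$, and apply $H^{1/2}$ to both $K$ and $P$. The vectors $a_i=H^{-1/2}u_i$ with $w_i>0$ form a balanced system of weight $k$, with $\sum w_ia_ia_i^T=I-kH^{-1}$. The ball becomes an ellipsoid with semi-axes $\sqrt{h_l}\ge\sqrt k$. Lemma 9 gives $Q(K,P)\ge ck$.

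Let $E$ be spanned by the $q$ eigenvectors with $h_l\ge2k$. Since $\sum_l(1-k/h_l)=k$, we have $q\le2k$. The other eigenvalues satisfy $\log(h_l/k)\le2(1-k/h_l)$, so they contribute at most $2k$ to $\Delta$. If $q=0$, we are done. Otherwise the section $W$ of the ellipsoid by $E$ has
$$\operatorname{vol}_qW\ge(2/\sqrt q)^q\prod_{h_l\ge2k}\sqrt{h_l}\ \ge\prod_{h_l\ge2k}\sqrt{h_l/k}\ \ge e^{\Delta/2-k}.$$
Lemma 8 gives $6Q(K,P)\ge\Delta/2-41k$. Together, the two bounds give $k+\Delta\le C\,Q(K,P)$. ∎

**Theorem 11** *Let $P=[-1,1]^n$. For every convex body $K\subseteq P$, the algorithm makes at most $C\,Q(K,2P)$ queries.*

**Proof** Let the largest ellipsoid in $K$ have center $z$ and matrix $H$. It lies in $P$, so $\operatorname{tr}H^{-1}\le n$. Using $\Lambda=I$ and the matrix $I+H$ in Definition 2 gives
$$\kappa(K,z)\le2n+\log\det H.$$
Theorem 2 and Lemma 8, with $W=H^{1/2}P$, give $6Q(K,2P)\ge\frac12\log\det H-40n$.

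It remains to show that $Q(K,2P)\ge n/2$. Take $v$ uniform in $\{-2,2\}^n$. On a query $x$, the oracle examines previously unseen coordinates of $v$ until it finds one with $v_ix_i\le0$, and returns $-v_ie_i$. Each of the $n$ examinations rejects a query with probability at least $1/2$. ∎

### 5.3 Symmetric shapes

For symmetric shapes we can drop the assumption $K\subseteq P$. The hard instance is built from the cuts that the algorithm itself receives.

**Definition 4** *A matrix $\Gamma\succeq0$* fits in *a convex body $W$ if $\operatorname{vol}_q(MW)\ge\det(M\Gamma M^T)^{1/2}$ for every $q\ge1$ and every $q\times n$ matrix $M$.*

**Lemma 12** *Let $A$ be a $T\times n$ matrix with $AS\subseteq[-1,1]^T$. If $\Gamma$ fits in $W$ and $\log\det(I+A\Gamma A^T)\ge T/800$, then $Q(S,CW)\ge cT$.*

**Proof** The determinant is the sum of the principal minors of $A\Gamma A^T$. Also $\sum_{J\subseteq[T]}1600^{-|J|}\le e^{T/1600}$. So some $q\ge1$ rows of $A$ form a matrix $M$ with
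$$\det(M\Gamma M^T)\ge1600^{-q}e^{T/1600}.$$
For $C=40e^{40}$, the body $M(CW)$ has volume at least $e^{40q+T/3200}$. The vectors $\pm e_i$, with weights $1/2$, form a balanced system of weight $q$ for $MS$.

Choose $v\in CW$ so that $Mv$ is uniform in $M(CW)$. Answer a query $x$ by passing $Mx$ to the oracle of Lemma 8 and multiplying its answer by $M^T$. This forces at least $T/19200$ queries in expectation. ∎

**Theorem 13** *Let $P$ be a product of balls as in Section 2. If $K\supseteq z+S$, where $z\in P$ and $S$ is symmetric, then the algorithm makes at most $C\,Q(S,CP)$ queries.*

**Proof** We first show that a matrix $\Gamma\succeq0$ whose diagonal blocks have trace at most one fits in $P$. The box with half-sides $\gamma_i=\Gamma_{ii}^{1/2}$ lies in $P$. For $q\le n$, write $\det(M\Gamma M^T)^{1/2}=|\det(M\Gamma^{1/2}O)|$, where $O$ has $q$ orthonormal columns. Row $i$ of $\Gamma^{1/2}O$ has length at most $\gamma_i$. By the Cauchy–Binet formula and Hadamard's inequality, the determinant is at most
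$$\sum_{|J|=q}|\det M_J|\prod_{i\in J}\gamma_i,$$
where $M_J$ consists of the columns in $J$. By the volume formula for zonotopes, this is $2^{-q}$ times the volume of the image of the box.

Suppose that $T\ge40$ queries fail. Let $A$ have rows $u_i(z)^T$, so that $AS\subseteq[-1,1]^T$, and put $G=A^TA$. Optimal weights are at most one, so by (1),
$$3+T/20\le4\sum_j\lambda_j+\log\det(I+\Lambda^{-1}G)$$
whenever all $\lambda_j\ge1/m$. Choose such a $\lambda$ minimizing the right side, and let $\Gamma=\Lambda^{-1}-(\Lambda+G)^{-1}$. By optimality, block $j$ of $\Gamma$ has trace at most 4, with equality if $\lambda_j>1/m$.

Let $g_l$ be the nonzero eigenvalues of $\Lambda^{-1}G$, of which there are at most $T$, and put $\Delta=\sum\log(1+g_l)$. Then
$$4\sum\lambda_j\le4+\operatorname{tr}(\Lambda\Gamma)=4+\sum\frac{g_l}{1+g_l}\le4+\Delta,$$
so $\Delta\ge T/40-1/2$. The nonzero eigenvalues of $A\Gamma A^T$ are $g_l^2/(1+g_l)$, and $101g^2/(1+g)\ge g$ when $g\ge1/100$. Hence
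$$\log\det(I+101A\Gamma A^T)\ge\Delta-T/100\ge T/800 .$$
Since $101\Gamma$ fits in $21P$, Lemma 12 completes the proof. ∎

## 6 A generalization

Now let $P$ be the unit ball of any norm $\|\cdot\|$ on $\mathbb R^n$. Define
$$\beta(P)=\sup\mathsf E\Big\|\sum_tg_t(X_t-X_{t-1})\Big\|,$$
over finite martingales $(X_t)$ with values in $P$. Here the $g_t$ are standard Gaussians, independent of each other and of the martingale.

Burkholder's inequality [Burkholder 1988] bounds the $L^p$ norm of the square function of a real martingale by $\max\{p-1,1/(p-1)\}$ times the $L^p$ norm of its last term. Applying it to each coordinate, we get for the $\ell_p$ ball with $1<p<\infty$
$$\beta\le\sqrt p\,\max\{p-1,\,1/(p-1)\}.$$
Comparison with $p=1+1/\log n$ gives $\beta=O(\log n)$ for the $\ell_1$ ball.

Constants of this kind govern data-dependent regret bounds in online learning [Foster et al. 2017]. Passing from an adversary to a random process is also familiar from that field, and is used in [Bullins et al. 2026].

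**Theorem 14** *For every symmetric convex body $P$, there is a deterministic query rule, depending only on $P$, with the following property. If $K\supseteq z+S$, where $z\in P$ and $S$ is symmetric, the rule finds a point in $K$ within $C\,Q(S,C\beta(P)P)$ queries. No bound on running time is claimed.*

**Proof** Write $\beta=\beta(P)$. Consider a game of $T$ rounds, in which a player picks $x_t\in P$ and an adversary replies with $a_t\ne0$. The adversary wins if there is a *witness*. This is a point $z\in P$ with all $s_t=a_t^T(x_t-z)>0$, such that the matrix $A$ with rows $a_t^T/s_t$ satisfies
$$\log\det(I+A\Gamma A^T)<T/800\quad\text{for every $\Gamma$ that fits in }8\beta P.$$

We will show that the player has a winning strategy. The rule then plays these strategies for $T=1,2,4,\dots$. If a whole game passes without a query in $K$, the given point $z$ has positive slacks but is not a witness. Lemma 12 then gives $Q(S,C\beta P)\ge cT$, and the theorem follows by summing the lengths of the games.

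The game has finite length, so one side has a winning strategy. Suppose that the adversary does.

*Building a martingale.* For each position won by the adversary, we construct a finite probability tree of continuations, with a witness $z$ at each leaf. With $X_t=\mathsf E(z\mid\text{rounds }1,\dots,t)$ and $d_t=X_t-X_{t-1}$, every remaining round will satisfy
$$|a_t^Td_t|\ge\sigma_t/2,\qquad\text{where }\sigma_t=a_t^T(x_t-X_t)>0.\tag{3}$$

We use backward induction. At a final position, take any witness. At an earlier one, each $x\in P$ has a winning reply $a(x)$, followed by a tree with some mean $\mu(x)\in P$. The relatively open set
$$U_x=\{y\in P:\ a(x)^T(y-\mu(x))>\tfrac12a(x)^T(x-\mu(x))\}$$
contains $x$. Take a finite subcover $U_{x^1},\dots,U_{x^N}$ of $P$ and a continuous partition of unity $(p_i)$ subordinate to it. By Brouwer's theorem, some $X\in P$ satisfies $X=\sum p_i(X)\mu(x^i)$. Playing $x^i$ with probability $p_i(X)$ gives (3).

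*Bounding later movement.* Take the tree of the initial position, and condition on the first $t$ rounds. Then $Y_l=a_t^T(x_t-X_l)$, $l\ge t$, is a positive martingale going from $\sigma_t$ to $s_t$. We use the weak-type estimate for its square function (cf. [Burkholder 1966]), with explicit constants.

Put $h=4\sigma_t$. By the maximal inequality, $\Pr(\max_l Y_l>h)\le1/4$. Let $\phi(y)=y^2$ for $y\le h$ and $\phi(y)=2hy-h^2$ otherwise. This function is convex, and $0\le\phi(y)\le2hy$ for $y\ge0$. The quantity
$$\phi(Y_l)-\phi(Y_{l-1})-\phi'(Y_{l-1})(Y_l-Y_{l-1})$$
is nonnegative, and equals $(a_t^Td_l)^2$ when both values are at most $h$. Summing and taking expectations,
$$\mathsf E\Big[\mathbf 1_{\{\max_l Y_l\le h\}}\sum_{l>t}(a_t^Td_l)^2\Big]\le\mathsf E\,\phi(Y_T)\le8\sigma_t^2 .$$
So with probability at least $1/2$, round $t$ is *good*, meaning that
$$s_t^2+\sum_{l>t}(a_t^Td_l)^2\le16\sigma_t^2+32\sigma_t^2=48\sigma_t^2 .$$

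*Choosing a leaf.* With probability at least $1/3$, there are at least $T/4$ good rounds. With probability at least $3/4$, we have $\mathsf E_g\|\sum g_td_t\|\le4\beta$. Fix a leaf with both properties, and let $\Gamma=\sum d_td_t^T$.

The Gaussian with covariance $\Gamma$ lies in $8\beta P$ with probability at least $1/2$. Its image under a $q\times n$ matrix $M$, if nondegenerate, has density at most $(2\pi)^{-q/2}\det(M\Gamma M^T)^{-1/2}$. Hence $\Gamma$ fits in $8\beta P$.

Let $y_t=Ad_t$ and $N_t=I+\sum_{l>t}y_ly_l^T$. In a good round, Cauchy–Schwarz and (3) give
$$y_t^TN_t^{-1}y_t\ge\frac{(e_t^Ty_t)^2}{e_t^TN_te_t}=\frac{(a_t^Td_t)^2}{s_t^2+\sum_{l>t}(a_t^Td_l)^2}\ge\frac1{192}.$$
Therefore
$$\log\det(I+A\Gamma A^T)=\sum_t\log(1+y_t^TN_t^{-1}y_t)\ge\frac T4\log\frac{193}{192}>\frac T{800}.$$
So the point at this leaf is not a witness, a contradiction. ∎

## 7 Extensions

The bounds apply to minimizing a quasi-convex function, given normals to its sublevel sets. Until a query lands in a particular sublevel set, every cut is valid for that set. The choice of queries in step 2 does not depend on the level, so the bounds hold for all levels in a single run.

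The dilation in Theorem 14 cannot be replaced by an absolute constant.

**Proposition 15** *Let $n=2^h$ with $h\ge2$. There are a symmetric convex body $P$, points $f_j\in P$ and symmetric sets $S_j$, for $j\le n$, with the following properties. Every deterministic rule needs at least $h$ queries on some $f_j+S_j$, while $Q(S_j,\theta P)=O(\theta^2\log h)$ for all $j$ and all $\theta\ge1$.*

**Proof** Let $f_j$ have its first $j$ coordinates equal to $1$ and the rest equal to $-1$, and let $P=\operatorname{conv}\{\pm f_j\}$. Binary search identifies $j$ by reading a set $I_j$ of $h$ coordinates of $f_j$. Let $S_j=\{y:|y_i|\le1/2\text{ for }i\in I_j\}$.

On a query $x$, the oracle takes the next coordinate $i$ of the search, fixes its sign $\varepsilon$ so that $\varepsilon x_i\le0$, and returns $-\varepsilon e_i$. This rejects $h$ queries.

Now suppose that $S_j$ is known and $v\in\theta P$. On $I_j$, the vector $v/\theta$ is a convex combination of at most $2h+2$ known sign vectors. Every valid answer $a$ is supported on $I_j$, and after scaling to $\|a\|_1=1$ it satisfies $a^T(x-v)\ge1/2$. Choose the queries by multiplicative weights over these sign vectors, scaled by $\theta$ [Freund and Schapire 1997]. Its regret bound gives $T/2=O(\theta\sqrt{T\log h})$ after $T$ failed queries. ∎

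Two questions remain. We do not know whether Theorem 14 extends to asymmetric shapes. We also do not know whether the guarantees of Section 5 can all be achieved with $O(n^2)$ operations per query.
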